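\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fn}[2]{\lVert #1\rVert^*_{\infty,#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Linear Convergence of Subspace Constrained
Gradient Ascent: Euclidean and Directional Data at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

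\begin{abstract}
This paper gives a short proof of Zhang and Chen's theorem that subspace
constrained gradient ascent converges linearly to a density ridge. The proof
rests on one observation: at a ridge point, the linearized update contracts
every vector within $30^\circ$ of the constraining subspace. The same argument
covers Euclidean space and the sphere, keeps the original rate and step sizes,
and does not need the original assumption on the iterates. One of the four
assertions of the theorem compares the sample iterates with a population limit.
We prove it over a growing number of iterations under the original bandwidth
condition, and over all iterations when third derivatives are estimated
consistently. A counterexample shows that the original bandwidth condition does
not suffice for all iterations at once.
\end{abstract}

\section{Introduction}

Density ridges describe the curves and surfaces along which a point cloud
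concentrates. Let $p$ be a density on $\mathcal M$, which is either
$\mathbb R^m$ or the unit sphere $\Omega_m\subset\mathbb R^{m+1}$. Let $g$ be
its gradient and $H$ its Hessian, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_m$. Fix $1\le d<m$, let $U$ be the orthogonal
projection onto the span of the last $m-d$ eigenvectors of $H$, and put $G=Ug$.
The order-$d$ ridge is
\[
R=\{x\in\mathcal M:\ G(x)=0,\ \lambda_{d+1}(x)<0\}.
\]
The \emph{subspace constrained gradient ascent} (SCGA) algorithm searches for
$R$ by iterating
\begin{equation}\label{scga}
x_{t+1}=F(x_t),\qquad F(x)=\Exp_x\big(\eta\,G(x)\big),
\end{equation}
where $\Exp_x(v)=x+v$ in $\mathbb R^m$. With a kernel density estimator (KDE)
in place of $p$ and an adaptive step size, it becomes the subspace constrained
mean shift (SCMS) algorithm of \citet{OE}.

\citet[Theorems 3.6 and 4.6]{ZC} showed that \eqref{scga} converges linearly
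with rate $\Upsilon=\sqrt{1-\beta_0\eta/4}$, where $\beta_0$ is the eigengap.
Their proof compares values of $p$, as in concave optimization. It draws on a
bound for the reach of $R$ and a separate convergence proposition, and it is
repeated on the sphere with a triangle comparison inequality. Because $p$ varies
along its ridge, the proof also needs an assumption on the iterates themselves,
their condition (A4). We linearize $F$ instead, and none of these ingredients is
then required.

\emph{Main Results.}

\noindent$\bullet$ We show that the derivative of $F$ at a ridge point
contracts a cone (Lemma~\ref{key}). The cone contains the displacement of an
iterate from its nearest ridge point, and also its displacement from the limit
$x^*$. This gives (Theorem~\ref{main})
\[
\dist(x_{t+1},R)\le\Upsilon\dist(x_t,R),\qquad
\dist(x_{t+1},x^*)\le\Upsilon\dist(x_t,x^*).
\]
The sample-based bounds follow from the same lemma. The whole proof, for both
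geometries, is Appendix~\ref{app:main}.

\noindent$\bullet$ We recover parts (a), (b) and (d) of Zhang and Chen's
theorems in full, under weaker hypotheses (Corollary~\ref{stat}). Their part (c)
needs two qualifications: $x^*$ must be the population limit from the given
initial point, and an error term uniform over \emph{all} $t$ requires a stronger
bandwidth condition. The statement is false without them
(Section~\ref{sec:scope}).

\emph{Other Related Literature.} The closest later work is \citet{Qiao}, who
studies SCGA in $\mathbb R^m$ through the Jacobian of $G$. Under a more general
stability condition and with no analogue of (A4), that paper proves that
$\norm{G(x_t)}$ decays geometrically for small step sizes and deduces R-linear
convergence. We borrow this idea in the last paragraph of the proof of part (c).
\citet{ZhengChen} prove R-linear convergence for general maps with an
attracting manifold of fixed points, and \citet{RB} treat optimization near
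non-isolated minima. An R-linear bound carries a prefactor, so it does not give
the stepwise contraction towards $x^*$; we know of no proof of that for SCGA
other than Zhang and Chen's. Cone arguments are classical in invariant manifold
theory \citep{HPS}. The Jacobian computation goes back to \citet{Eberly}, and
the bound $\beta_0/2$ on its rotation term to \citet[Lemma 3]{GPVW}. Without a
restriction on this term, SCMS can miss parts of the ridge \citep{QP}. The
perturbed recursion in part (d) is standard; see \citet{BWY}.

\emph{Outlines and Notations.} Section~\ref{sec:prelim} collects background,
Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} concludes.
Appendix~\ref{app:main} proves the theorem. Appendix~\ref{app:cond} compares its
hypotheses with the original ones, and Appendix~\ref{app:drift} proves the
counterexample.

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for
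the Frobenius norm, and $\dist$ for geodesic distance. The largest supremum norm
among the derivatives of $p$ of orders $0,\dots,j$ is $\fn pj$. A hat marks an
object built from $\hat p$ in place of $p$, so that
$\hat x_{t+1}=\hat F(\hat x_t)$. Unless we say otherwise, the positive constants
$c,C$ and those implied by $O(\cdot)$ in deterministic estimates depend only on
$m$, $\beta_0$ and $\fn p4$. They may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel Density Estimation with Euclidean and Directional Data}

In both geometries, the KDE of an i.i.d.\ sample $X_1,\dots,X_n$ from $p$ is
\[
\hat p(x)=\frac{c_h}{n}\sum_{i=1}^n k\Big(\frac{\norm{x-X_i}^2}{h^2}\Big),
\]
where $c_h\asymp h^{-m}$ is the normalizing constant. For the profile $k$ we
keep conditions (E1-2), or (D1-2) on the sphere, of \citet{ZC}. They ask for
smoothness, integrability, and polynomial covering numbers for the kernel and
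its first three derivatives. We use them only through the standard uniform
rates: if $\fn p4<\infty$, $j\le3$, $h\to0$ and $nh^{m+2j}/|\log h|\to\infty$,
then
\begin{equation}\label{kde}
\fn{\hat p-p}j=O\big(h^{\min\{2,4-j\}}\big)
+O_P\bigg(\sqrt{\frac{|\log h|}{nh^{m+2j}}}\bigg).
\end{equation}
See \citet{GG} and \citet{EM}, and \citet{ZCdir} for the sphere. The original
proof takes the same rates as input.

\subsection{Exponential Map and Normal Coordinates}

On the sphere all derivatives are covariant, and $H$ and $U$ act on the tangent
space. \emph{Centering at $z$} means using normal coordinates at $z$; in
$\mathbb R^m$ this is a translation. In these coordinates $z=0$ and
$\norm x=\dist(x,z)$, and near $0$ Riemannian and coordinate lengths are
comparable. At $0$, first covariant derivatives equal ordinary ones, and the
gradient of $\dist(x,\cdot)^2$ is $-2x$. Finally,
\begin{equation}\label{exp}
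\Exp_x(v)=x+v+b(x,v),\qquad
b,\ \partial_xb=O(\norm v^2),\quad \partial_vb=O(\norm v),
\end{equation}
because $\Exp$ is smooth, $\Exp_x(0)=x$ and $\partial_v\Exp_x(0)=I$. In
$\mathbb R^m$ we have $b=0$.

\section{Linear Convergence of the SCGA Algorithm With Euclidean and
Directional Data}\label{sec:main}

\subsection{Assumptions and Linearization at the Ridge}

\begin{itemize}
\item {\bf (B1)} (\emph{Differentiability}) The density $p$ is four times
differentiable and $\fn p4<\infty$.
\item {\bf (B2)} (\emph{Eigengap}) For some $\beta_0>0$, we have
$\lambda_{d+1}\le-\beta_0$ and $\lambda_d-\lambda_{d+1}\ge\beta_0$ on $R$.
\item {\bf (B3)} (\emph{Path Smoothness}) On $R$, every unit tangent vector $v$
satisfies
\[
\norm g\,\norm{U(\nabla_vH)(I-U)}_F\le\beta_0^2/2 .
\]
\end{itemize}
These follow from conditions (A1-3) of \citet{ZC}; see
Appendix~\ref{app:A3}. Throughout, $R$ is nonempty and
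\[
L=\sup_x\norm{H(x)},\qquad 0<\eta\le1/L,\qquad a=\beta_0\eta,\qquad
\Upsilon=\sqrt{1-a/4}.
\]
This range of $\eta$ contains theirs in both geometries. Note that $a\le1$ and
$1-\Upsilon\ge a/8$.

After centering at a point $z\in R$, we write
\[
P=U(0),\qquad Q=I-P,\qquad J=\nabla G(0),\qquad A=I+\eta J,
\]
and we define the cone $\mathcal C=\{v:\norm{Qv}\le\norm v/2\}$.

\begin{lemma}[Contraction on a Cone]\label{key}
Assume (B1-3) and center at $z\in R$.
\begin{enumerate}[label=(\alph*)]
\item We have $J=PH(0)+E$, where $E=PE$ and $\norm E\le\beta_0/2$. Hence, for
all $v$,
\begin{equation}\label{split}
QAv=Qv,\qquad \norm{PAv}\le(1-a)\norm{Pv}+\tfrac a2\norm v .
\end{equation}
\item If $v\in\mathcal C$ and $\norm{w-Av}\le\frac a8\norm v$, then
$\norm w\le\Upsilon\norm v$.
\end{enumerate}
\end{lemma}

\subsection{Linear Convergence of Population and Sample-Based SCGA Algorithms}

\begin{theorem}[Linear Convergence of the SCGA Algorithm]\label{main}
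Assume (B1-3). There are constants $r,c,C>0$ such that the following hold
whenever $0<\eta\le1/L$ and $\dist(x_0,R)\le r$.
\begin{enumerate}[label=(\alph*)]
\item {\bf Distance to the limit}: The sequence $x_t$ converges to some
$x^*\in R$, and
\[
\dist(x_{t+1},x^*)\le\Upsilon\dist(x_t,x^*)\quad\text{for all }t\ge0.
\]
\item {\bf Distance to the ridge}: $\dist(x_{t+1},R)\le\Upsilon\dist(x_t,R)$
for all $t\ge0$.
\end{enumerate}
Let further $0<\epsilon\le c$, and let $\hat p$ be any function with
$\fn{\hat p-p}2\le\epsilon$.
\begin{enumerate}[label=(\alph*),start=3]
\item {\bf Sample distance to the limit}: If $\dist(\hat x_0,x_0)\le\epsilon$,
then
\[
\dist(\hat x_t,x^*)\le\Upsilon^t\dist(\hat x_0,x^*)+C\epsilon
\]
for all $t\le c/(\eta\epsilon)$. If also $\fn{\hat p-p}3\le c$, this holds for
all $t\ge0$.
\item {\bf Sample distance to the ridge}: If $\dist(\hat x_0,R)\le r$, then
\[
\dist(\hat x_t,R)\le\Upsilon^t\dist(\hat x_0,R)+C\epsilon
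\quad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:main}. Taking
$\epsilon=\fn{\hat p-p}2+h^2$ and inserting \eqref{kde} gives the form stated by
Zhang and Chen.

\begin{corollary}\label{stat}
In Theorem~\ref{main}, let $\hat p$ be the KDE with $h\to0$ and
$nh^{m+4}/|\log h|\to\infty$, and let $\hat x_0=x_0$. Put
$\gamma_n=\sqrt{|\log h|/(nh^{m+4})}$. Then
\[
\dist(x_t,R)\le\dist(x_t,x^*)\le\Upsilon^t\dist(x_0,x^*),
\]
and with probability tending to one,
\begin{align}
\dist(\hat x_t,x^*)&\le\Upsilon^t\dist(\hat x_0,x^*)+O(h^2)+O_P(\gamma_n),
\label{statc}\\
\dist(\hat x_t,R)&\le\Upsilon^t\dist(\hat x_0,x^*)+O(h^2)+O_P(\gamma_n).
\label{statd}
\end{align}
The bound \eqref{statd} is uniform over all $t$. The bound \eqref{statc} is
uniform over $t\le T_n$ whenever $T_n(h^2+\gamma_n)\to0$, and over all $t$ if
$nh^{m+6}/|\log h|\to\infty$.
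\end{corollary}

\begin{remark}[\emph{The convergence radius}]\label{radius}
The radius of \citet{ZC} is a minimum of four terms, two of which contain
constants that their statement leaves unspecified. One of these terms is
$\beta_1/A_4(p)$, with $\beta_1<\beta_0$. For $A_4(p)=2\beta_0/r$, their ball of
initial points lies within distance $r$ of $R$, so Theorem~\ref{main} applies.
Nothing is lost by this choice: under their condition (A4), the conclusions
extend to the radius given by the two explicit terms alone
(Appendix~\ref{app:A4}).
\end{remark}

\begin{remark}[\emph{Adaptive step sizes}]
The proofs of (a) and (b) allow step sizes $\eta_t\in[\eta,1/L]$, with
$\Upsilon$ computed from $\eta$: one writes $\eta_s$ for $\eta$ in the sums
\eqref{length} and \eqref{tangent}. They therefore apply to the SCMS algorithm
whenever the KDE satisfies (B1-3) and the adaptive steps lie in such an
interval.
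\end{remark}

\subsection{Scope of the Sample-Based Bound}\label{sec:scope}

\citet{ZC} state \eqref{statc} for every $\hat x_0$ in a ball around $x^*$.
Their induction applies part (a) at each $\hat x_t$ with the same $x^*$,
although the population sequence started at $\hat x_t$ generally has another
limit. This has two consequences.

First, our choice of $x^*$ is the only possible one. Fix $\hat x_0$ and $t$, and
let $n\to\infty$ in \eqref{statc}. Since $\hat x_t\to F^t(\hat x_0)$ in
probability, we get $\dist(F^t(\hat x_0),x^*)\le\Upsilon^t\dist(\hat x_0,x^*)$.
So $x^*$ must be the limit of the population sequence started at $\hat x_0$.

Second, even for this $x^*$, the condition $nh^{m+4}/|\log h|\to\infty$ does not
make \eqref{statc} uniform over all $t$. The sample sequence stays near the
ridge, but it can travel along it.

\begin{proposition}[Drift Along the Ridge]\label{drift}
Let $m=2$ and $d=1$, assume (B1-3), and let $x^*\in R$ satisfy $g(x^*)\ne0$. Fix
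$\eta\in(0,1/L]$. Take $k(s)=(1-s)_+^5$ and $nh^6=(\log n)^2$, so that
$nh^{m+4}/|\log h|\to\infty$. There is a ball $B$ centered at $x^*$, independent
of $n$, such that the sample sequence started at $x^*$ leaves $B$ with
probability tending to one.
\end{proposition}

Appendix~\ref{app:drift} contains the proof, together with an explicit density
on $\Omega_2$ to which it applies and which satisfies all the conditions (A1-4).

\section{Discussions}\label{sec:disc}

The linear convergence of SCGA comes from the two relations in \eqref{split}. To
first order, the update does not move a point outside the constraining subspace,
and inside that subspace the curvature of $p$ outweighs the rotation of the
eigenvectors. The sphere enters only through the second-order term in
\eqref{exp}, so no curvature factor appears in the step size. The quadratic
bound on residual vectors, which (A4) assumes, has a counterpart that we derive,
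namely \eqref{tangent}.

We have not located the exact bandwidth at which \eqref{statc} becomes uniform
over all $t$. The condition $nh^{m+6}/|\log h|\to\infty$ is sufficient, and
$nh^{m+4}/|\log h|\to\infty$ is not.

\appendix

\section{Proofs of Lemma~\ref{key} and Theorem~\ref{main}}\label{app:main}

We first record what smoothness gives. Center at $z\in R$, and let $\norm x$ and
$\epsilon$ be below a small constant. Eigenvalues are Lipschitz functions of a
symmetric matrix. Hence $\lambda_{d+1}(x)<0$, and $H(x)$ and $\hat H(x)$ both
have an eigengap of at least $\beta_0/2$. While the gap is open, the spectral
projection is a smooth function of the matrix. So $U$ and $G$ have bounded,
Lipschitz first derivatives, and $\hat U-U$ and $\hat G-G$ are $O(\epsilon)$.
Also, $R=\{G=0\}$ in a ball of fixed radius around each ridge point, so $R$ is
closed.

Since $QP=0$, we have $QU(x)=O(\norm x)$. The identities $G=UG$ and
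$\hat G-G=(\hat U-U)\hat G+U(\hat G-G)$ then give
\begin{equation}\label{QG}
\norm{QG(x)}\le C\norm x\,\norm{G(x)},\qquad
Q(\hat G-G)(x)=O\big(\epsilon(\norm x+\epsilon)\big).
\end{equation}
By \eqref{exp} and $G(0)=0$, the updates therefore satisfy
\begin{align}
\nabla F(x)&=A+O(\eta\norm x), & F(x)&=Ax+O(\eta\norm x^2),\label{taylor}\\
(\hat F-F)(x)&=O(\eta\epsilon), &
Q(\hat F-F)(x)&=O\big(\eta\epsilon(\norm x+\epsilon)\big).\label{pert}
\end{align}

\begin{proof}[Proof of Lemma~\ref{key}]
(a) Evaluate everything at $0$, and let a dot denote the derivative along a unit
vector $v$. Then $Jv=PHv+Ev$ with $Ev=\dot Ug$. Differentiating $U^2=U$ gives
$\dot UQ=P\dot U$. Since $g=Qg$ on the ridge, $Ev=P\dot UQg$. Differentiating
$UH=HU$ gives, in an orthonormal eigenbasis of $H$,
\[
(\lambda_i-\lambda_j)\dot U_{ij}=\dot H_{ij}\qquad\text{for } j\le d<i .
\]
Hence $\norm{Ev}\le\norm{P\dot HQ}_F\norm g/\beta_0\le\beta_0/2$ by (B2-3). The
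eigenvalues of $I+\eta H$ on $\range P$ lie in $[0,1-a]$, and \eqref{split}
follows.

(b) For $v\in\mathcal C$,
\[
\norm{Av}^2\overset{\text{(i)}}{\le}
\norm{Qv}^2+(1-a)\norm{Pv}^2+\tfrac a4\norm v^2
\overset{\text{(ii)}}{\le}\big(1-\tfrac a2\big)\norm v^2,
\]
where (i) uses \eqref{split} and the convexity of the square, and (ii) uses
$\norm{Pv}^2\ge\frac34\norm v^2$. Finally,
$\sqrt{1-a/4}-\sqrt{1-a/2}\ge a/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{taylor} and Lemma~\ref{key}(b), there is a constant $r_0>0$ such that,
after centering at any ridge point,
\begin{equation}\label{onestep}
x\in\mathcal C\ \text{ and }\ \norm x\le r_0
\quad\Longrightarrow\quad\norm{F(x)}\le\Upsilon\norm x .
\end{equation}
We take $r\le r_0$ small, then $c$ small, and prove the parts in the order (b),
(d), (a), (c).

\medskip\noindent
(b) Let $0<\dist(x,R)\le r$, and center at a ridge point nearest to $x$. By
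\eqref{onestep}, it suffices to show that $x\in\mathcal C$. For
$w\in\range P$, Lemma~\ref{key}(a) gives
\begin{equation}\label{rows}
J^Tw=u+E^Tw,\quad\text{where } u=H(0)w\in\range P
\text{ and }\norm{E^Tw}\le\tfrac{\beta_0}2\norm w\le\tfrac12\norm u .
\end{equation}
So $J^T$ is injective on $\range P$, and $J$ maps onto $\range P$. By
\eqref{QG}, the ridge is given near $0$ by the equation $PG=0$, whose derivative
at $0$ is $J$. The origin minimizes $\dist(x,\cdot)^2$ under this constraint, so
Lagrange's multiplier rule gives $x=J^Tw$ for some $w\in\range P$. By
\eqref{rows}, $\norm{x-u}\le\norm u/2$. Thus $x$ makes an angle of at most
$30^\circ$ with $u\in\range P$, and $x\in\mathcal C$.

\medskip\noindent
(d) By (b) and \eqref{pert},
$\dist(\hat F(x),R)\le\Upsilon\dist(x,R)+C\eta\epsilon$ whenever
$\dist(x,R)\le r$. Since $1-\Upsilon\ge\beta_0\eta/8$, the right side is at most
$r$ when $\epsilon\le c$. So the inequality can be iterated, and summing the
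geometric series gives (d).

\medskip\noindent
(a) Put $d_t=\dist(x_t,R)$. By (b), $\eta d_s\le8(d_s-d_{s+1})/\beta_0$, and so
\begin{equation}\label{length}
\sum_{s\ge t}\eta d_s\le 8d_t/\beta_0 .
\end{equation}
Step $s$ has length at most $C\eta d_s$, because $G$ is Lipschitz and vanishes
on $R$. Hence $x_t$ converges to some $x^*\in R$, and
$\dist(x_t,x^*)\le Cd_t\le Cr$. Center at $x^*$. By \eqref{taylor} and $QA=Q$,
\begin{equation}\label{tangent}
\norm{Qx_t}\le\sum_{s\ge t}\norm{Q(x_{s+1}-x_s)}
\le C\sum_{s\ge t}\eta d_s^2\le Cd_t^2\le C\norm{x_t}^2 .
\end{equation}
For small $r$, every $x_t$ therefore lies in $\mathcal C$ and has norm at most
$r_0$. Now \eqref{onestep} gives (a).

\medskip\noindent
(c) Stay centered at $x^*$. Put $\Delta_t=\hat x_t-x_t$ and
$\xi_t=P(\hat F-F)(\hat x_t)$. While $\norm{\Delta_t}$ is below a small
constant, (a), \eqref{taylor} and \eqref{pert} give
\[
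\Delta_{t+1}=A\Delta_t+\xi_t
+O\Big(\eta\big(\Upsilon^t+\norm{\Delta_t}+\epsilon\big)
\big(\norm{\Delta_t}+\epsilon\big)\Big),
\qquad\norm{\xi_t}\le\tfrac a2K\epsilon,
\]
for a constant $K\ge1$. Define
$\mu_t=\max\{\norm{P\Delta_t},\ \norm{Q\Delta_t}+K\epsilon\}$, so that
$\norm{\Delta_t}+\epsilon\le2\mu_t$. By \eqref{split},
$Q(A\Delta_t+\xi_t)=Q\Delta_t$ and
\[
\norm{P(A\Delta_t+\xi_t)}
\le\big(1-\tfrac a2\big)\norm{P\Delta_t}
+\tfrac a2\big(\norm{Q\Delta_t}+K\epsilon\big)\le\mu_t .
\]
Only the remainder can therefore increase $\mu_t$: for a constant $C_1$,
\[
\mu_{t+1}\le\mu_t\exp\big(C_1\eta(\Upsilon^t+\mu_t)\big),
\qquad \mu_0\le C\epsilon .
\]
Put $C_2=\exp(8C_1/\beta_0+1)$. Since $\eta\sum_t\Upsilon^t\le8/\beta_0$,
induction gives $\mu_t\le C_2\mu_0$ as long as $C_1C_2\mu_0\eta t\le1$. Thus
$\norm{\Delta_t}\le C\epsilon$ for $t\le T=\lfloor c_1/(\eta\epsilon)\rfloor$,
with a constant $c_1>0$. Together with (a), this proves the first assertion.

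Now suppose that $\epsilon_3=\fn{\hat p-p}3\le c$. Then
$\nabla\hat G-\nabla G=O(\epsilon_3)$ by the chain rule. Also,
$\hat G=\hat U\hat G$ gives
$\norm{Q\hat G(x)}\le C(\norm x+\epsilon)\norm{\hat G(x)}$. By \eqref{exp}, on a
ball of small constant radius around $0$,
\[
\norm{\nabla\hat F(x)-A}\le a/8\qquad\text{and}\qquad
\hat F(x)-x\in\mathcal C .
\]
Write $\delta_t=\hat x_{t+1}-\hat x_t$. Whenever $\hat x_t$ and $\hat x_{t+1}$
lie in this ball, Lemma~\ref{key}(b) gives
$\norm{\delta_{t+1}}\le\Upsilon\norm{\delta_t}$. Since
$\Upsilon^T\le e^{-aT/8}\le C\epsilon$, we have $\norm{\hat x_T}\le C\epsilon$
and hence $\norm{\delta_T}\le C\eta\epsilon$. By induction the sequence never
leaves the ball after time $T$, and
\[
\norm{\hat x_t}\le\norm{\hat x_T}+\frac{\norm{\delta_T}}{1-\Upsilon}
\le C\epsilon\qquad\text{for all }t\ge T. \qedhere
\]
\end{proof}

\section{Discussion on Conditions (A1-4)}\label{app:cond}

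This appendix matches our hypotheses and radius with those of \citet{ZC}. It is
not used in the proof of Theorem~\ref{main}.

\subsection{Conditions (A1-3) Imply (B1-3)}\label{app:A3}

Their (A1) gives (B1), and their (A2) imposes (B2) on a whole neighborhood of
$R$. On $R$, the first inequality of their (A3) reads
\[
\kappa\,m^{3/2}\,\norm g\,\norm{\nabla^3p}_{\max}\le\beta_0^2/2,
\]
where $\norm\cdot_{\max}$ is the largest absolute entry, $\kappa=1$ in
$\mathbb R^m$, and $\kappa=\sqrt2$ on $\Omega_m$. This implies (B3), because
$\norm{\nabla_vH}_F\le m^{3/2}\norm{\nabla^3p}_{\max}$ for unit $v$.

On the sphere, their $\nabla^3p$ can also be read as the ambient third
derivative $W$ of the extension $p(x/\norm x)$. The implication still holds. Fix
$z\in R$, and let $S$ be the restriction of $W$ to the tangent space at $z$.
Euler's identity gives $(\nabla^2p)z=-g$ and $W(z,z,\cdot)=2g$. A parallel field
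$u$ has $\dot u=-\ip uvz$, so the first identity yields
$\nabla_vH=S(v,\cdot,\cdot)+vg^T+gv^T$. The second yields
$\norm W_F^2\ge\norm S_F^2+12\norm g^2$. Using $Pg=0$, the symmetry of $S$, the
Cauchy--Schwarz inequality and $m\ge2$, we obtain
\begin{align*}
\norm{P(\nabla_vH)Q}_F&\le\frac{\norm S_F}{\sqrt2}+\norm g
\le\sqrt{\tfrac7{12}}\,\norm W_F\\
&\le\sqrt{\tfrac7{12}}\,(m+1)^{3/2}\norm W_{\max}
\le\sqrt2\,m^{3/2}\norm W_{\max}.
\end{align*}

\subsection{Condition (A4) and the Explicit Terms of the Radius}\label{app:A4}

Suppose that $x_t\to x^*\in R$, and put $e_t=\Exp_{x_t}^{-1}(x^*)$. Condition
(A4) requires that, at each $x_t$,
\[
\ip{g-G}{e_t}\le\tfrac{\beta_0}4\norm{e_t}^2,\qquad
\norm{(I-U)e_t}\le\beta_2\norm{e_t}^2 .
\]
Let the inequalities of (B2) hold within geodesic distance $\rho$ of $x^*$, and
let $M$ be the supremum of $|\ip v{(\nabla_vH)v}|$ over all unit tangent
vectors. In both geometries, the two explicit terms in the radius of \citet{ZC}
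imply
\begin{equation}\label{explicit}
\norm{e_0}\le\min\Big\{\frac\rho2,\
\frac{3\beta_0}{4(6L\beta_2^2\rho+M)}\Big\}.
\end{equation}

\begin{proposition}
Under (B1-3) and (A4), Corollary~\ref{stat} holds with \eqref{explicit} in place
of $\dist(x_0,R)\le r$.
\end{proposition}

\begin{proof}
For the population sequence we condense Zhang and Chen's own computation. Each
step raises $p$ by at least $\eta\norm G^2/2$, since $\eta\le1/L$. Suppose that
$s=\norm{e_t}$ obeys the bound \eqref{explicit}. Taylor's theorem at $x_t$ and
(A4) give
\begin{align*}
\tfrac\eta2\norm G^2\le p(x^*)-p(x_t)
&\le\ip G{e_t}+\tfrac{\beta_0}4s^2-\tfrac{\beta_0}2s^2+L\beta_2^2s^4
+\tfrac M6s^3\\
&\le\ip G{e_t}-\tfrac{\beta_0}8s^2 .
\end{align*}
The map $\Exp_{x_t}$ is $1$-Lipschitz in both geometries, so
$\norm{e_{t+1}}^2\le\norm{e_t-\eta G}^2\le\Upsilon^2s^2$. The population bounds
follow by induction.

Fix $t_0$ with $\Upsilon^{t_0}\norm{e_0}\le r/2$. Near $x_0,\dots,x_{t_0}$ the
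eigengap is open, so $F$ is Lipschitz and $\dist(\hat F,F)=O(\epsilon)$ there.
Hence $\dist(\hat x_t,x_t)\le C'\epsilon$ for $t\le t_0$, with $C'\ge1$
independent of $n$. This gives \eqref{statc} and \eqref{statd} up to time $t_0$.
From $t_0$ on, apply Theorem~\ref{main}(c,d) with $C'\epsilon$ in place of
$\epsilon$.
\end{proof}

\section{Proof of Proposition~\ref{drift}}\label{app:drift}

The steps of the sample sequence are much longer than $h$, so each one meets
fresh data and the sequence does not settle. Each step also raises $\hat p$,
which cannot go on for long inside a fixed ball.

\begin{proof}[Proof of Proposition~\ref{drift}]
Here constants may depend on $p$, $x^*$ and $\eta$, and $n$ is large. Put
$\sigma=(nh^6)^{-1/2}=1/\log n$ and $N=\lceil\sigma^{-5}\rceil$. We have
$p(x^*)>0$, because $p\ge0$ and $H(x^*)$ has a negative eigenvalue. Choose a
closed ball $B$ around $x^*$, of radius at most $1/2$, on a neighborhood of
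which $p\ge c$, $\norm{g-G}\ge c$, $\lambda_1-\lambda_2\ge c$ and
$\eta\norm G\le1/2$. By \eqref{kde}, the event
\[
\mathcal E=\Big\{\fn{\hat p-p}2\le\sigma^{1/3},\ \
\sup_x\norm{\hat g(x)-g(x)}\le h\Big\}
\]
has probability tending to one. Let $\mathcal S$ be the event that $\mathcal E$
holds and $\hat x_0,\dots,\hat x_N\in B$. We show that
$\mathbb P(\mathcal S)\to0$.

\medskip\noindent
\emph{Step 1: anti-concentration of one step.} Let $\mathcal F_t$ record the
indices and positions of the observations with $\norm{X_i-\hat x_j}\le h$ for
some $j<t$. As $k$ vanishes beyond $1$, this information determines
$\hat x_0,\dots,\hat x_t$. Given $\mathcal F_t$, the other observations are
i.i.d.\ with density proportional to $p$ outside these balls. Let
$\mathcal A_t\in\mathcal F_t$ be the event that $\hat x_0,\dots,\hat x_t$ lie in
$B$, that they are pairwise more than $2h$ apart in the ambient norm, and that
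at most $n/2$ observations have been recorded. We claim that, for $s\ge h$ and
any $\mathcal F_t$-measurable tangent vector $w$ at $x=\hat x_t$,
\begin{equation}\label{anti}
\mathbb P\big(\mathcal A_t\cap\mathcal E\cap\{\norm{\hat G(x)-w}\le s\}\big)
\le Cs/\sigma .
\end{equation}
We may assume $s\le\sigma$. On the event in \eqref{anti}, $\hat g-\hat G$ is an
eigenvector of $\hat H$ at $x$. It has length at least $c$ and lies within $2s$
of $g-w$. Take an $\mathcal F_t$-measurable orthonormal tangent basis $u,u'$
with $u$ parallel to $g-w$. Then $|\ip{u'}{\hat Hu}|\le Cs$ on that event. In
both geometries,
\[
\ip{u'}{\hat H(x)u}=\frac{4c_h}{nh^4}\sum_{i=1}^n
k''\Big(\frac{\norm{X_i-x}^2}{h^2}\Big)\ip u{X_i-x}\ip{u'}{X_i-x}.
\]
Condition on $\mathcal F_t$, and suppose that $\mathcal A_t$ holds. The recorded
observations contribute zero to this sum. The other terms are i.i.d., and there
are at least $n/2$ of them. Including the prefactor, each is bounded by
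$C/(nh^4)=C\sigma^2h^2$, has second moment of exact order $\sigma^2/n$, and has
squared mean $O(h^2\sigma^2/n)$. So the sum has standard deviation at least
$c\sigma$. By the Berry--Esseen theorem, it falls in a given interval of length
$Cs$ with probability at most $Cs/\sigma+C\sigma h^2$. This proves \eqref{anti}.

\medskip\noindent
\emph{Step 2: the sequence does not return.} On $\mathcal E$ we have
$\hat p\le C$, so a ball of radius $h$ contains at most $Cnh^2$ observations. At
most $CNnh^2\le n/2$ are therefore recorded by time $N$. Thus, on
$\mathcal S\setminus\mathcal A_N$, there are $j\le t<N$ such that $\mathcal A_t$
holds and $\norm{\hat x_{t+1}-\hat x_j}\le2h$. This puts $\hat G(\hat x_t)$
within $Ch$ of $\eta^{-1}\Exp_{\hat x_t}^{-1}(\hat x_j)$. By \eqref{anti},
\[
\mathbb P(\mathcal S\setminus\mathcal A_N)\le CN^2h/\sigma\to0 .
\]

\noindent
\emph{Step 3: ascent.} On $\mathcal E$ we have $\norm{\hat H}\le3L/2$, so each
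step raises $\hat p$ by at least $\eta\norm{\hat G(\hat x_t)}^2/4$. Since
$0\le\hat p\le C$, at most $C\sigma^{-4}\le N/2$ indices $t<N$ have
$\norm{\hat G(\hat x_t)}>\sigma^2$. So at least $N/2$ of them have
$\norm{\hat G(\hat x_t)}\le\sigma^2$. Markov's inequality and \eqref{anti} with
$w=0$ now give
\[
\mathbb P(\mathcal E\cap\mathcal A_N)\le\frac2N\sum_{t<N}
\mathbb P\big(\mathcal A_t\cap\mathcal E\cap
\{\norm{\hat G(\hat x_t)}\le\sigma^2\}\big)\le C\sigma\to0 .
\]
Together with Step 2, this shows that $\mathbb P(\mathcal S)\to0$.
\end{proof}

\begin{example}
For $y=(y_1,y_2,y_3)\in\Omega_2$, let $p(y)\propto2-y_3^2+\tau y_1$ with a small
$\tau>0$. Let $\nu$ be the tangential projection of $(0,0,1)^T$. Up to the
normalizing constant,
\[
H=-2\nu\nu^T+(2y_3^2-\tau y_1)I,\qquad
\lambda_2=4y_3^2-2-\tau y_1,\qquad
\ip g\nu=-y_3(2-2y_3^2+\tau y_1).
\]
Away from the poles, $U$ projects onto $\nu$. The last factor in $\ip g\nu$ is
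positive wherever $\lambda_2<0$, so the ridge is the equator. Near it the
eigengap is close to $2$ and $(I-U)g=O(\tau)$, so conditions (A1-3) of
\citet{ZC} hold for small $\tau$. Population sequences move along meridians, so
$(I-U)e_t=0$ and (A4) holds too. Finally, $g\ne0$ at $x^*=(0,1,0)^T$, and
Proposition~\ref{drift} applies.
\end{example}

\end{document}
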